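# On the Number of Pure Nash Equilibria in Base Station Selection Games: The Exact Maximum and a Rayleigh Fading Limit

Claude

*Autonomous unpublished manuscript*

### Abstract

We count the pure Nash equilibria (NE) of the game in which each of $K$ transmitters selects one of $S$ base stations (BS) to maximize its spectral efficiency. For generic channel gains, Perlaza, Belmega, Lasaulce and Debbah bounded this number by $S^{K-1}$. We prove that its exact maximum over generic gains is the largest multinomial coefficient $M(K,S)$, for all $K$ and $S$ and for any bandwidths and noise levels. We also find the exact maximum over all positive gains, with ties allowed. For fixed $S$, it is asymptotic to $\binom{S}{\lfloor S/2\rfloor}M(K,S)$. Both upper bounds hold whenever a player's utility depends only on its BS and on the set of other users of that BS, and strictly decreases with that set. Finally, for fixed $S$, equal bandwidths, fixed signal to noise ratio and i.i.d. Rayleigh fading, we show that the mean number of NE converges to an explicit constant as $K\to\infty$. For two BSs, this constant is $\frac35e^{2/3}\approx1.17$.

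## I. Introduction

This paper concerns a network in which $K$ transmitters each choose one of $S$ base stations (BS) operating on orthogonal bands. Interference is treated as noise, and every transmitter seeks the largest spectral efficiency for itself. Best response dynamics stop at a pure Nash equilibrium (NE), but the equilibrium reached depends on the initial state and on the order of the updates. We ask how many such end points there can be, and how many there are on average.

The closest works are [1] and [2]. In [1], Perlaza, Belmega, Lasaulce and Debbah showed that the game has an exact potential. They proved that it has at most $S^{K-1}$ NE when the gains are generic, meaning that the potential takes distinct values at distinct profiles [1, Prop. 7]. Their argument uses only that two NE cannot differ in a single coordinate. McLennan [3] had shown that this is the sharp generic bound for unrestricted payoffs. In [2, Prop. 6 of the arXiv version], the bound $1+(S-1)(2^{K-1}-1)$ is stated. It equals $S^{K-1}$ for $S=2$. We show in Sec. V that it fails for every $S\ge3$ once $K$ is large. In [4], the NE is shown to be almost surely unique when transmitters may split their power among the BSs. Random equilibria have been studied for interference channels whose number of bands grows with the number of users [5], and for unstructured random payoffs [6].

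On the combinatorial side, equilibria of games with strategic substitutes are known to be unordered under mild conditions [7]. For $S=2$, this idea reduces our upper bounds to the theorems of Sperner [8] and Erdős [9]. Meshalkin [10] and Hochberg and Hirsch [11] extended Sperner's theorem to ordered partitions whose $s$-th parts form an antichain for every $s$. For $S\geq3$, equilibria need not satisfy that hypothesis (Sec. III-A), so another argument is required.

We prove three results.

- For generic gains, the maximum number of NE is exactly the largest multinomial coefficient $M(K,S)$ (Theorem 6). For fixed $S$, this is smaller than $S^{K-1}$ by a factor of order $K^{(S-1)/2}$. For $S\ge K$, it equals $K!$, however many BSs there are.
- For arbitrary positive gains, a case not covered by the bound of [1], the maximum is exactly a sum $W(K,S)$ of neighboring multinomial coefficients (Theorem 8).
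- For fixed $S$, equal bandwidths, fixed signal to noise ratio (SNR) and i.i.d. Rayleigh fading, the mean number of NE has an explicit finite limit as $K\to\infty$ (Theorem 9).

The two upper bounds do not use the potential. Their proofs weight each NE by a number of orderings, as in Lubell's proof of Sperner's theorem [12], and then proceed by induction on the players. The computation of the mean follows an idea used to count metastable states of spin glasses [13]: fix the aggregate variables so that the agents decouple, and then integrate over those variables.

## II. System Model

*Notation:* We write $\mathbb N=\{0,1,2,\dots\}$. For $\boldsymbol n\in\mathbb N^S$, we put $|\boldsymbol n|=\sum_sn_s$ and $\boldsymbol n!=\prod_sn_s!$. If $|\boldsymbol n|=K$, then $\binom K{\boldsymbol n}=K!/\boldsymbol n!$. A vector is *balanced* if its entries differ by at most one. The $s$-th unit vector is $\boldsymbol e_s$, the indicator vector of a set $\mathcal R$ is $\boldsymbol 1_{\mathcal R}$, and the all-ones vector is $\boldsymbol 1$.

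We use the model of [1]. The transmitters form the set $\mathcal K=\{1,\dots,K\}$ and the BSs form the set $\mathcal S=\{1,\dots,S\}$, with $S\ge2$. BS $s$ has a fraction $b_s>0$ of the total bandwidth and noise power $\sigma_s^2>0$. The gain from transmitter $k$ to BS $s$ is $g_{k,s}>0$. *Rayleigh fading* means that the gains are independent exponential variables of mean one.

At equilibrium, every transmitter uses its full power $p_{\max}$ [1, Prop. 5]. A profile is therefore a vector $\boldsymbol a\in\mathcal S^K$ of selected BSs. Let $\mathcal K_s(\boldsymbol a)=\{k:a_k=s\}$. The *occupancy vector* $\boldsymbol n(\boldsymbol a)$ has entries $|\mathcal K_s(\boldsymbol a)|$. With $w_{k,s}=p_{\max}g_{k,s}/\sigma_s^2$, the utility of player $k$ is

$$u_k(\boldsymbol a)=v_{k,a_k}\big(\mathcal K_{a_k}(\boldsymbol a)\setminus\{k\}\big),\tag{1}$$

where

$$v_{k,s}(\mathcal A)=b_s\log_2\Big(1+\frac{w_{k,s}}{1+\sum_{j\in\mathcal A}w_{j,s}}\Big).\tag{2}$$

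This is the *BS selection game*. A unilateral deviation changes the deviator's utility by the same amount as it changes the potential

$$\Phi(\boldsymbol a)=\sum_sb_s\log_2\Big(1+\sum_{k\in\mathcal K_s(\boldsymbol a)}w_{k,s}\Big).$$

We call the gains *generic* if $\Phi$ is injective. This is condition (12) of [1], and it holds outside a set of Lebesgue measure zero. Indeed, if $a_k\ne a'_k$, then $\Phi(\boldsymbol a)$ is strictly increasing in $g_{k,a_k}$, whereas $\Phi(\boldsymbol a')$ does not depend on that gain.

## III. The Maximum Number of Equilibria

*Definition 1 (Equilibria):* A profile is an NE if no player can increase its utility by changing its BS. It is a *strict* NE if every such change decreases the utility of the deviating player. The sets of NE and of strict NE are denoted by $\mathcal E$ and $\mathcal E^{\rm str}$.

In the BS selection game, a maximizer of $\Phi$ is an NE, and $\mathcal E=\mathcal E^{\rm str}$ for generic gains. We prove the upper bounds for a larger class of games.

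*Definition 2 (Monotone Game):* A game of the form (1), with arbitrary real functions $v_{k,s}$ on the subsets of $\mathcal K\setminus\{k\}$, is *monotone* if $v_{k,s}(\mathcal A)\ge v_{k,s}(\mathcal A')$ whenever $\mathcal A\subsetneq\mathcal A'$. It is *strictly monotone* if all these inequalities are strict.

The BS selection game is strictly monotone. Other monotone games are channel selection in parallel interference channels [14] and the player-specific congestion games of Milchtaich [15]. By convention, a game without players has one profile, which is a strict NE.

Our inductions rest on the following closure property.

*Proposition 3 (Freezing):* In a monotone game, fix a set $\mathcal J\subseteq\mathcal K$ and an assignment $c:\mathcal J\to\mathcal S$. Define the *frozen game* on the players $\mathcal K\setminus\mathcal J$ by

$$v'_{k,s}(\mathcal A)=v_{k,s}\big(\mathcal A\cup c^{-1}(s)\big).$$

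The frozen game is monotone, and it is strictly monotone if the original game is. Deleting the coordinates in $\mathcal J$ maps the NE that agree with $c$ injectively to NE of the frozen game, and it preserves strictness.

*Proof:* Adding the fixed set $c^{-1}(s)$ preserves proper inclusions between subsets of $\mathcal K\setminus\mathcal J$. At a profile that agrees with $c$, each remaining player has the same utility in both games, before and after any deviation of its own. ∎

### A. Generic Channel Gains

Write $K=qS+r$ with $0\le r<S$, and define

$$M(K,S)=\max_{|\boldsymbol n|=K}\binom K{\boldsymbol n}=\frac{K!}{((q+1)!)^r\,(q!)^{S-r}}.\tag{3}$$

*1) An inequality for strict NE:* The key fact is that some BS is occupied in all strict NE.

*Proposition 4:* Every monotone game with $K$ players satisfies

$$\sum_{\boldsymbol a\in\mathcal E^{\rm str}}\binom{K}{\boldsymbol n(\boldsymbol a)}^{-1}\le1.\tag{4}$$

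In particular, $|\mathcal E^{\rm str}|\le M(K,S)$.

*Proof:* We show by induction on $K$ that $\sum_{\boldsymbol a\in\mathcal E^{\rm str}}\boldsymbol n(\boldsymbol a)!\le K!$. For $K=0$, both sides equal one.

Let $K\ge1$. Choose a player $k$ and a BS $s$ that maximizes $v_{k,s}(\emptyset)$. By monotonicity, $u_k(\boldsymbol a)\le v_{k,s}(\emptyset)$ for every profile $\boldsymbol a$. If $s$ is empty, player $k$ can thus move there without loss. Hence $s$ is occupied in every strict NE.

When $s$ is occupied, $\boldsymbol n(\boldsymbol a)!=\sum_{j\in\mathcal K_s(\boldsymbol a)}(\boldsymbol n(\boldsymbol a)-\boldsymbol e_s)!$. It follows that

$$\sum_{\boldsymbol a\in\mathcal E^{\rm str}}\boldsymbol n(\boldsymbol a)!=\sum_{j\in\mathcal K}\ \sum_{\boldsymbol a\in\mathcal E^{\rm str}:\,a_j=s}(\boldsymbol n(\boldsymbol a)-\boldsymbol e_s)!.$$

For each $j$, freeze player $j$ at $s$. The other players then have occupancy vector $\boldsymbol n(\boldsymbol a)-\boldsymbol e_s$. By Prop. 3 and the induction hypothesis, the inner sum is at most $(K-1)!$. Summing over $j$ gives $K!$.

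Finally, every term of (4) is at least $1/M(K,S)$, which gives the bound on $|\mathcal E^{\rm str}|$. ∎

Inequality (4) has the same form as the inequality of Hochberg and Hirsch [11], but their hypothesis can fail here. Take $K=2$, $S=3$, equal bandwidths, $(w_{1,s})_s=(2,3,1)$ and $(w_{2,s})_s=(1,3,2)$. Both $(1,2)$ and $(2,3)$ are strict NE. The corresponding sets of users of BS 1 are $\{1\}$ and $\emptyset$, which are nested.

*2) Networks with many NE:* For $\boldsymbol m\in\mathbb N^S$, let

$$\mathcal C_K(\boldsymbol m)=\big\{\boldsymbol n\in\boldsymbol m+\{0,1\}^S:\ |\boldsymbol n|=K\big\}.$$

Part (b) of the next result will be used in Sec. III-B.

*Proposition 5:* Fix the bandwidths, the noise powers and $p_{\max}$.

(a) For every $\boldsymbol n\in\mathbb N^S$ with $|\boldsymbol n|=K$, there is a nonempty open set of positive gains for which all profiles with occupancy vector $\boldsymbol n$ are strict NE.

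(b) For every $\boldsymbol m\in\mathbb N^S$, there are positive gains for which all profiles with occupancy vector in $\mathcal C_K(\boldsymbol m)$ are NE.

*Proof:* Given real numbers $x_1,\dots,x_S$, choose $\theta>0$ so small that $D_s=(2^{\theta/b_s}-1)^{-1}$ exceeds $x_s$ for every $s$. Choose the gains so that $w_{k,s}=1/(D_s-x_s)$ for all $k$. A player that shares BS $s$ with $i$ others then obtains

$$V_s(i)=b_s\log_2\Big(1+\frac1{D_s+i-x_s}\Big).$$

Thus $V_s(i)-\theta$ has the same sign as $x_s-i$. At a profile with occupancy vector $\boldsymbol n$, a user of $s$ has utility $V_s(n_s-1)$, and it would obtain $V_t(n_t)$ by moving to $t\ne s$.

For (a), take $x_s=n_s-\frac12$. Then $V_s(n_s-1)>\theta>V_t(n_t)$. These finitely many strict inequalities persist under small changes of all the gains.

For (b), take $x_s=m_s$. If $\boldsymbol n\in\mathcal C_K(\boldsymbol m)$, then $n_s-1\le m_s$ and $n_t\ge m_t$. Hence $V_s(n_s-1)\ge\theta\ge V_t(n_t)$. ∎

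*3) The exact maximum:* Together, these two propositions give our main result.

**Theorem 6:** Fix $K\ge1$, $S\ge2$, the bandwidths, the noise powers and $p_{\max}$. The maximum number of NE of the BS selection game over all generic gains is exactly $M(K,S)$. Under Rayleigh fading, $|\mathcal E|\le M(K,S)$ almost surely, and equality holds with positive probability.

*Proof:* For generic gains every NE is strict, so Prop. 4 gives the upper bound. Apply Prop. 5(a) to a balanced $\boldsymbol n$. Almost every point of the resulting open set is generic, and so has exactly $M(K,S)$ NE. Under Rayleigh fading the gains have a positive density on $(0,\infty)^{KS}$, which gives the last statement. ∎

### B. Arbitrary Positive Channel Gains

Ties arise naturally when transmitters or BSs are identical. In their presence, each BS may be empty in some NE, and the proof of Prop. 4 no longer applies. We therefore strengthen the induction by allowing an arbitrary weight on occupancy vectors.

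*1) A weighted inequality:* For $\omega:\mathbb N^S\to[0,\infty)$, define

$$\|\omega\|_K=\max_{\boldsymbol m\in\mathbb N^S}\ \sum_{\boldsymbol n\in\mathcal C_K(\boldsymbol m)}\omega(\boldsymbol n).$$

The maximum exists because $\mathcal C_K(\boldsymbol m)$ is empty unless $K-S\le|\boldsymbol m|\le K$.

*Proposition 7:* For every strictly monotone game with $K$ players and every $\omega:\mathbb N^S\to[0,\infty)$,

$$\sum_{\boldsymbol a\in\mathcal E}\boldsymbol n(\boldsymbol a)!\ \omega(\boldsymbol n(\boldsymbol a))\le K!\,\|\omega\|_K.\tag{5}$$

*Proof:* We use induction on $K$, for all games and all $\omega$ simultaneously. For $K=0$, both sides equal $\omega(\boldsymbol 0)$.

Let $K\ge1$, and let $\mathcal T_k$ be the set of BSs $s$ that maximize $v_{k,s}(\emptyset)$. By strict monotonicity, player $k$ reaches the utility $\max_sv_{k,s}(\emptyset)$ only by being alone at a BS of $\mathcal T_k$. This has the following consequence.

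> (∗) If some BS of $\mathcal T_k$ is empty in an NE, then player $k$ is alone at a BS of $\mathcal T_k$ in that NE.

*Case 1: $|\mathcal T_k|>K$ for every $k$.* In any profile, each $\mathcal T_k$ contains an empty BS. By (∗), all players are alone in every NE, so $\boldsymbol n(\boldsymbol a)\in\mathcal C_K(\boldsymbol 0)$. Exactly $K!/\boldsymbol n!$ profiles have occupancy vector $\boldsymbol n$. The left side of (5) is therefore at most $K!\sum_{\boldsymbol n\in\mathcal C_K(\boldsymbol 0)}\omega(\boldsymbol n)\le K!\,\|\omega\|_K$.

*Case 2: some player $k$ has $T:=|\mathcal T_k|\le K$.* An *ordered NE* is an NE $\boldsymbol a$ together with a linear order on each set $\mathcal K_s(\boldsymbol a)$. Give it the weight $\omega(\boldsymbol n(\boldsymbol a))$. The left side of (5) is the total weight of the ordered NE. We call the first user of an occupied BS its *head*.

Fix a nonempty set $\mathcal R\subseteq\mathcal S$, and prescribe distinct players as the heads of the BSs in $\mathcal R$. Freeze these players at their BSs. Deleting them maps the ordered NE with the prescribed heads injectively to ordered NE of the frozen game, and subtracts $\boldsymbol 1_{\mathcal R}$ from the occupancy vector. Apply the induction hypothesis to the frozen game with the weight $\omega'(\boldsymbol n)=\omega(\boldsymbol n+\boldsymbol 1_{\mathcal R})$. Since

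$$\mathcal C_{K-|\mathcal R|}(\boldsymbol m)+\boldsymbol 1_{\mathcal R}=\mathcal C_K(\boldsymbol m+\boldsymbol 1_{\mathcal R}),$$

we have $\|\omega'\|_{K-|\mathcal R|}\le\|\omega\|_K$. The ordered NE with the prescribed heads thus have total weight at most

$$(K-|\mathcal R|)!\ \|\omega\|_K.\tag{6}$$

Now split the ordered NE into two classes.

In the first class, $k$ is the head of a BS of $\mathcal T_k$. There are $T$ choices for that BS. By (6) with $|\mathcal R|=1$, this class has weight at most $T\,(K-1)!\,\|\omega\|_K$.

In the second class, $k$ is not the head of any BS of $\mathcal T_k$. In particular, it is not alone at one. By (∗), all BSs of $\mathcal T_k$ are occupied, and their heads are distinct players other than $k$. There are $(K-1)(K-2)\cdots(K-T)$ ways to choose these heads, which is zero if $T=K$. By (6) with $\mathcal R=\mathcal T_k$, this class has weight at most

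$$(K-1)\cdots(K-T)\cdot(K-T)!\ \|\omega\|_K=(K-T)\,(K-1)!\ \|\omega\|_K.$$

The two bounds add up to $K!\,\|\omega\|_K$. ∎

*2) The exact maximum:* Define

$$W(K,S)=\max_{\boldsymbol m\in\mathbb N^S}\ \sum_{\boldsymbol n\in\mathcal C_K(\boldsymbol m)}\binom K{\boldsymbol n}.\tag{7}$$

**Theorem 8:** Let $K\ge1$ and $S\ge2$. Every strictly monotone game has at most $W(K,S)$ NE. For any bandwidths, noise powers and $p_{\max}$, there are positive gains for which the BS selection game has exactly $W(K,S)$ NE. Moreover:

(a) The maximum in (7) is attained at a balanced $\boldsymbol m$. It is therefore the largest of at most $S+1$ explicit sums.

(b) We have $W(K,S)\le\binom S{\lfloor S/2\rfloor}M(K,S)$. For fixed $S$, the ratio of the two sides tends to one as $K\to\infty$.

*Proof:* Taking $\omega(\boldsymbol n)=1/\boldsymbol n!$ in (5) gives $|\mathcal E|\le W(K,S)$. Prop. 5(b), applied to a maximizer in (7), gives equality.

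For (a), put $P_i(x)=x^i/i!+x^{i+1}/(i+1)!$. The sum in (7) is $K!$ times the coefficient of $x^K$ in $\prod_sP_{m_s}(x)$. We have

$$P_i(x)P_j(x)=x^{i+j}\Big(\frac1{i!\,j!}+\frac{(i+j+2)\,x+x^2}{(i+1)!\,(j+1)!}\Big).$$

If $i\ge j+2$, replacing $(i,j)$ by $(i-1,j+1)$ decreases both denominators, so no coefficient decreases. Finitely many such replacements make $\boldsymbol m$ balanced. Up to order, a balanced $\boldsymbol m$ is determined by $|\boldsymbol m|$, which lies between $K-S$ and $K$.

For (b), the set $\mathcal C_K(\boldsymbol m)$ has $\binom S{K-|\boldsymbol m|}$ elements, which gives the inequality. Now take a balanced $\boldsymbol m$ with $|\boldsymbol m|=K-\lfloor S/2\rfloor$. Each $\boldsymbol n\in\mathcal C_K(\boldsymbol m)$ has entries $K/S+O(1)$, so $\binom K{\boldsymbol n}/M(K,S)\to1$. ∎

For two BSs, Pascal's rule gives $W(K,2)=\binom{K+1}{\lfloor(K+1)/2\rfloor}$.

## IV. The Mean Number of Equilibria in Large Networks

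By Theorem 6, Rayleigh fading produces exponentially many NE with positive probability. We now show that, with equal bandwidths, the mean nevertheless stays bounded. Let $H_S=\sum_{j=1}^S1/j$ and

$$\lambda_S=\frac{S}{(S-1)H_S}\Big((H_S-1)^2+\sum_{j=2}^S\frac1{j^2}\Big).\tag{8}$$

**Theorem 9:** Fix $S\ge2$ and $\nu>0$. Suppose that $b_s=1/S$ and $\sigma_s^2/p_{\max}=\nu$ for all $s$. Under Rayleigh fading,

$$\lim_{K\to\infty}\mathbb E|\mathcal E|=\Big(\frac{e^{\lambda_S}}{1+\lambda_S}\Big)^{S-1}.$$

The proof uses the following local limit theorem [16, Thm. 1.1]. Let $X_1,\dots,X_n$ be i.i.d. with mean zero, variance one and a density bounded by $R$. Then the density of $(X_1+\dots+X_n)/\sqrt n$ is uniformly within $C_0R^2\,\mathbb E|X_1|^3/\sqrt n$ of the standard normal density, where $C_0$ is an absolute constant.

*Proof:* Throughout, $K$ is large, and $c,C$ denote positive constants that depend only on $S$ and $\nu$. For a profile $\boldsymbol a$, define the loads $L_s=\nu+\sum_{k\in\mathcal K_s(\boldsymbol a)}g_{k,s}$. By (2), the profile is an NE exactly when

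$$g_{k,t}\le\frac{g_{k,s}L_t}{L_s-g_{k,s}}\qquad\text{for all }s,\ k\in\mathcal K_s(\boldsymbol a)\text{ and }t\ne s.\tag{9}$$

*Step 1: Extreme loads are negligible.* Let $\mu=H_S/S<1$ and $0<\varepsilon<\mu$, and fix a profile. A unit exponential variable $g$ satisfies $\mathbb Ee^{g/2}=2$. Markov's inequality therefore gives

$$\mathbb P\big(\max_sL_s>K/\varepsilon\big)\le Se^{\nu/2}\,2^Ke^{-K/(2\varepsilon)}.$$

Next, fix a BS $s$ with $n_s\ge K/S$ users. Suppose that the profile is an NE and that $L_t<\varepsilon K$ for some $t$. At most one user of $s$ has $g_{k,s}>L_s/2$. Hence there is a set $\mathcal A$ of $n_s-1$ users of $s$ with $g_{k,s}\le L_s/2$. For this set,

$$\sum_{k\in\mathcal A}g_{k,t}\le2L_t<2\varepsilon K.$$

This follows from (9) if $t\ne s$, and it is immediate if $t=s$. Since $\mathbb Ee^{-g/\varepsilon}\le\varepsilon$, the probability that this sum is below $2\varepsilon K$ is at most $e^{2K}\varepsilon^{K/S-1}$ for given $t$ and $\mathcal A$. There are at most $SK$ pairs $(t,\mathcal A)$.

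Fix $\varepsilon$ so small that both estimates tend to zero even after summing over the $S^K$ profiles. The mean number of NE whose load vector lies outside $\mathcal D=[\varepsilon K,K/\varepsilon]^S$ is then $o(1)$. Since $\varepsilon K>\nu$, a load vector in $\mathcal D$ requires every BS to be occupied.

*Step 2: An integral formula.* For $\boldsymbol\ell\in\mathcal D$, define

$$f_s(x)=e^{-x}\prod_{t\ne s}\big(1-e^{-x\ell_t/(\ell_s-x)}\big)\quad\text{for }0<x<\ell_s,$$

and $f_s(x)=0$ otherwise. The dependence on $\boldsymbol\ell$ is left implicit.

Consider a profile with all $n_s\ge1$. Its loads depend only on the gains $g_{k,a_k}$. Given these gains, the conditions (9) are independent events. Integrate their probability over the gains $g_{k,a_k}$, replacing one gain at each BS by the load of that BS as an integration variable. This gives

$$\mathbb P(\boldsymbol a\in\mathcal E,\ \boldsymbol L\in\mathcal D)=\int_{\mathcal D}\prod_sf_s^{*n_s}(\ell_s-\nu)\,d\boldsymbol\ell,$$

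where the convolution powers are taken at fixed $\boldsymbol\ell$. Put

$$Z=\sum_s\int f_s,\qquad\pi_s=\frac1Z\int f_s,\qquad h_s=\frac{f_s}{\int f_s}.$$

Let $\boldsymbol N$ be multinomial with $K$ trials and probabilities $\boldsymbol\pi$, and set $h_s^{*0}=0$. Summing over the profiles yields

$$\mathbb E|\mathcal E|=\int_{\mathcal D}Z^K\ \mathbb E\Big[\prod_sh_s^{*N_s}(\ell_s-\nu)\Big]\,d\boldsymbol\ell+o(1).\tag{10}$$

We use the substitution $\boldsymbol\ell=K\mu\boldsymbol 1+\sqrt K\boldsymbol z$. Each fixed $\boldsymbol z\in\mathbb R^S$ corresponds to a point of $\mathcal D$ for large $K$.

*Step 3: The factor $Z^K$.* For $x>0$, let

$$f_s^0(x)=e^{-x}\prod_{t\ne s}\big(1-e^{-x\ell_t/\ell_s}\big).$$

If $g_1,\dots,g_S$ are independent unit exponentials, then $f^0_s$ is the density of $g_s$ restricted to the event that $s$ maximizes $g_t/\ell_t$. Hence $\sum_s\int f_s^0=1$.

The exponents in $f_s$ and $f_s^0$ differ by $x^2\ell_t/(\ell_s(\ell_s-x))$. Use this for $x\le\ell_s/2$, and use $|f_s-f_s^0|\le e^{-x}$ for larger $x$. Uniformly on $\mathcal D$, we obtain

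$$|f_s(x)-f_s^0(x)|\le Cx^2e^{-x}/K.\tag{11}$$

As $\ell_t/\ell_s\ge\varepsilon^2$, it follows that, uniformly on $\mathcal D$,

$$Z=1+O(1/K),\qquad Z^K\le C,\qquad\pi_s\ge c,\qquad h_s(x)\le Ce^{-x}.\tag{12}$$

Let $\kappa=\int_0^\infty x^2e^{-2x}(1-e^{-x})^{S-2}dx$. The second largest of $g_1,\dots,g_S$ has density $S(S-1)e^{-2x}(1-e^{-x})^{S-2}$. By the lack of memory of the exponential law, it is distributed as $\sum_{j=2}^Sg_j/j$. Computing its second moment in both ways shows that $S\kappa/\mu=\lambda_S$.

For fixed $\boldsymbol z$ and $x$, the mean value theorem gives

$$K\big(f_s(x)-f_s^0(x)\big)\to\frac{S-1}\mu\,x^2e^{-2x}(1-e^{-x})^{S-2}.$$

By (11) and dominated convergence, $K(Z-1)\to S(S-1)\kappa/\mu$. Thus, for fixed $\boldsymbol z$,

$$Z^K\to e^{(S-1)\lambda_S}.\tag{13}$$

*Step 4: Centering.* Let $\alpha_s$ and $\tau_s^2$ be the mean and variance of $h_s$, and let $F_s=\int xf_s^0(x)\,dx$. The quantity $F_s$ is a smooth increasing function of the ratios $\ell_t/\ell_s$, $t\neq s$. When all these ratios equal one, its value is $\mathbb E[\max_tg_t]/S=\mu$, and each partial derivative equals $\kappa$.

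By (11) and (12), $\pi_s\alpha_s=F_s+O(1/K)$. Hence, uniformly on $\mathcal D$,

$$d_s:=\frac{\ell_s-\nu-K\pi_s\alpha_s}{\sqrt K}=z_s-\sqrt K(F_s-\mu)+O(K^{-1/2}).$$

We have $F_s\le\mu$ at an index where $z_s$ is largest, and $F_s\ge\mu$ at an index where $z_s$ is smallest. Therefore

$$\|\boldsymbol d\|_\infty\ge\|\boldsymbol z\|_\infty-C.\tag{14}$$

For fixed $\boldsymbol z$, we have $\ell_t/\ell_s=1+(z_t-z_s)/(\mu\sqrt K)+O(1/K)$. Consequently,

$$\boldsymbol d\to\boldsymbol Q\boldsymbol z,\qquad\text{where }(\boldsymbol Q\boldsymbol z)_s=z_s+\frac\kappa\mu\sum_{t\ne s}(z_s-z_t).\tag{15}$$

The matrix $\boldsymbol Q$ fixes $\boldsymbol 1$ and multiplies the vectors orthogonal to $\boldsymbol 1$ by $1+\lambda_S$. So $\det\boldsymbol Q=(1+\lambda_S)^{S-1}$.

*Step 5: The convolution powers.* By (12), $h_s$ is bounded and has a bounded third moment. The bound on the density also gives $\tau_s^2\ge c$. Write $\varphi(\cdot\,;\tau^2)$ for the centered normal density with variance $\tau^2$. For $n\ge2$, the local limit theorem gives

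$$\sup_y\big|h_s^{*n}(y)-\varphi(y-n\alpha_s;n\tau_s^2)\big|\le C/n.\tag{16}$$

Together with (12), this implies $h_s^{*n}\le C/\sqrt n$ for all $n\ge1$. For $n\ge2$, we also have the tail bound

$$h_s^{*n}(y)\le\frac C{\sqrt n}\exp\Big(-\frac{|y-n\alpha_s|}{4\sqrt n}\Big).\tag{17}$$

To prove (17), split the sum of $n$ variables into two partial sums with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms. If they add up to $y$, one of them is at distance at least $\delta=|y-n\alpha_s|/2$ from its mean. In the convolution integral, bound the density of the other one by $C/\sqrt n$. By (12), a variable $X$ with density $h_s$ satisfies $\mathbb Ee^{\theta(X-\alpha_s)}\le e^{C\theta^2}$ for $|\theta|\le1/2$. Taking $\theta=\pm1/(2\sqrt n)$ bounds the probability of each deviation by $Ce^{-\delta/(2\sqrt n)}$. This proves (17).

*Step 6: Passing to the limit.* Let $G$ be the event that $N_s\ge K\pi_s/2$ for all $s$. By Hoeffding's inequality, its complement has probability at most $Ce^{-cK}$. The complement thus contributes at most $CK^Se^{-cK}$ to (10). It follows that

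$$\mathbb E|\mathcal E|=\int Z^K\rho_K(\boldsymbol z)\,d\boldsymbol z+o(1),\qquad\rho_K(\boldsymbol z)=\mathbb E\Big[\mathbb 1_G\prod_s\sqrt K\,h_s^{*N_s}(\ell_s-\nu)\Big],$$

where the integral is over the $\boldsymbol z$ with $\boldsymbol\ell\in\mathcal D$.

Put $\boldsymbol\xi=(\boldsymbol N-K\boldsymbol\pi)/\sqrt K$, so that $\ell_s-\nu-N_s\alpha_s=\sqrt K(d_s-\alpha_s\xi_s)$. On $G$, we have $cK\le N_s\le K$. By Hoeffding's inequality, the $\xi_s$ have uniformly sub-Gaussian tails. Hence (17) and (14) give

$$\rho_K(\boldsymbol z)\le Ce^{-\|\boldsymbol d\|_\infty/4}\ \mathbb Ee^{C\|\boldsymbol\xi\|_\infty}\le Ce^{-\|\boldsymbol z\|_\infty/4}.\tag{18}$$

Now fix $\boldsymbol z$. Then $\pi_s\to1/S$ and $h_s(x)\to Se^{-x}(1-e^{-x})^{S-1}$. By (12), $\alpha_s$ and $\tau_s^2$ converge to the mean $\alpha$ and the variance $\tau^2$ of this density. Also, $N_s/K\to1/S$ in probability. By the central limit theorem for triangular arrays, $\boldsymbol\xi$ converges in law to a Gaussian vector $\boldsymbol\xi^*$ whose law does not depend on $\boldsymbol z$. On $G$, (16) gives

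$$\sqrt K\,h_s^{*N_s}(\ell_s-\nu)=\varphi\big(d_s-\alpha_s\xi_s;\ \tau_s^2N_s/K\big)+O(K^{-1/2}),$$

and these quantities are uniformly bounded. Using (15), we conclude that $\rho_K(\boldsymbol z)\to\psi(\boldsymbol Q\boldsymbol z)$, where

$$\psi(\boldsymbol y)=\mathbb E\prod_s\varphi\big(y_s-\alpha\xi^*_s;\ \tau^2/S\big).$$

The function $\psi$ is a probability density on $\mathbb R^S$. By (12), (13), (18) and dominated convergence,

$$\mathbb E|\mathcal E|\to e^{(S-1)\lambda_S}\int_{\mathbb R^S}\psi(\boldsymbol Q\boldsymbol z)\,d\boldsymbol z=\frac{e^{(S-1)\lambda_S}}{\det\boldsymbol Q}=\Big(\frac{e^{\lambda_S}}{1+\lambda_S}\Big)^{S-1}.\qquad∎$$

## V. Comparison with Earlier Bounds

The table compares the exact maxima with the expressions in [1] and [2].

| $(K,S)$ | $S^{K-1}$, from [1] | Expression in [2] | Generic maximum $M$ | Maximum with ties $W$ |
|---|---|---|---|---|
| $(3,2)$ | 4 | 4 | 3 | 6 |
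| $(10,2)$ | 512 | 512 | 252 | 462 |
| $(6,3)$ | 243 | 63 | 90 | 210 |
| $(10,3)$ | 19683 | 1023 | 4200 | 12600 |
| $(4,4)$ | 64 | 22 | 24 | 78 |

Theorem 6 strictly improves the bound of [1] for all $K,S\ge2$ except $K=S=2$. Indeed, a profile with a given occupancy vector $\boldsymbol n$ is determined by its first $K-1$ coordinates. All $S^{K-1}$ choices of these can occur only if $n_s\ge K-1$ for every $s$, which requires $S(K-1)\le K$. For fixed $S$, Stirling's formula gives

$$M(K,S)\sim\frac{S^{K+S/2}}{(2\pi K)^{(S-1)/2}}.$$

The expression in [2] grows only like $2^K$. By Theorem 6, it is exceeded with positive probability for every fixed $S\ge3$ and all large $K$. A small instance can be checked directly. With $K=S=4$ and equal gains, bandwidths and noise powers, all $24$ profiles that place one transmitter at each BS are strict NE, whereas the expression equals $22$.

The mean is far smaller than these maxima. For $S=2,3,4$, formula (8) gives $\lambda_S=2/3$, $19/22$ and $46/45$. The limits in Theorem 9 are then approximately $1.17$, $1.62$ and $2.60$, at any fixed SNR. Since an NE always exists, $\mathbb P(|\mathcal E|=1)\ge2-\mathbb E|\mathcal E|$. In the setting of Theorem 9 with two BSs, the NE is therefore unique with probability above $0.83$ for all large $K$.

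## VI. Concluding Remarks

We have determined the largest possible number of pure NE of the BS selection game for every number of transmitters and BSs. It is $M(K,S)$ for generic gains and $W(K,S)$ for arbitrary positive gains. These are also the maximum numbers of strict NE and of all NE among strictly monotone games. Under Rayleigh fading, with a fixed number of BSs, equal bandwidths and fixed SNR, the mean number of NE tends to an explicit constant. We have not determined the limiting distribution of this number, or its mean for unequal bandwidths.

## References

[1] S. M. Perlaza, E. V. Belmega, S. Lasaulce and M. Debbah, "On the base station selection and base station sharing in self-configuring networks," *Proc. VALUETOOLS*, 2009.

[2] S. M. Perlaza, S. Lasaulce and M. Debbah, "Equilibria of channel selection games in parallel multiple access channels," *EURASIP J. Wireless Commun. Netw.*, 2013:15, 2013; arXiv:1112.1895.

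[3] A. McLennan, "The maximal generic number of pure Nash equilibria," *J. Econ. Theory*, vol. 72, pp. 408–410, 1997.

[4] P. Mertikopoulos, E. V. Belmega, A. L. Moustakas and S. Lasaulce, "Dynamic power allocation games in parallel multiple access channels," arXiv:1011.5610.

[5] I. Bistritz and A. Leshem, "Game theoretic dynamic channel allocation for frequency-selective interference channels," arXiv:1705.02957.

[6] Y. Rinott and M. Scarsini, "On the number of pure strategy Nash equilibria in random games," *Games Econ. Behav.*, vol. 33, 2000.

[7] S. Roy and T. Sabarwal, "On the (non-)lattice structure of the equilibrium set in games with strategic substitutes," *Econ. Theory*, vol. 37, 2008.

[8] E. Sperner, "Ein Satz über Untermengen einer endlichen Menge," *Math. Z.*, vol. 27, pp. 544–548, 1928.

[9] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, pp. 898–902, 1945.

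[10] L. D. Meshalkin, "Generalization of Sperner's theorem on the number of subsets of a finite set," *Theory Probab. Appl.*, vol. 8, pp. 203–204, 1963.

[11] M. Hochberg and W. M. Hirsch, "Sperner families, s-systems, and a theorem of Meshalkin," *Ann. New York Acad. Sci.*, vol. 175, pp. 224–237, 1970.

[12] D. Lubell, "A short proof of Sperner's lemma," *J. Combin. Theory*, vol. 1, 1966.

[13] A. J. Bray and M. A. Moore, "Metastable states in spin glasses," *J. Phys. C*, vol. 13, 1980.

[14] L. Rose, S. M. Perlaza and M. Debbah, "On the Nash equilibria in decentralized parallel interference channels," arXiv:1106.2650.

[15] I. Milchtaich, "Congestion games with player-specific payoff functions," *Games Econ. Behav.*, vol. 13, pp. 111–124, 1996.

[16] S. G. Bobkov and F. Götze, "Berry–Esseen bounds in local limit theorems," arXiv:2407.20744.
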